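# Preference Is Learned One Opponent at a Time: The Minimax Regret of Dueling Bandits with Augmented Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive preference elicitation (IPE) needs fewer human answers when one comparison is informative about others. Model-free dueling bandit (DB) algorithms can use such augmented feedback, but its exact value has not been known. We determine the minimax regret for every weighted, directed dependency graph, at every horizon, up to one logarithmic factor. It is governed by an explicit covering problem: the cost of comparing a set of candidates with a single opponent. The lower bound holds for fixed preferences with a Condorcet winner. A polynomial-time algorithm matches it even when preferences are non-transitive and change adversarially. We also determine the sample complexity of elicitation and the regret guarantees that can be achieved together when dependency annotations may be wrong. The characterizations extend to biased signals and to group-level questions.

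## 1 Introduction

Personalization systems often learn what a user wants through pairwise comparisons. Comparisons are costly, so it is natural to let each one inform related pairs. Wang, Sun, and Li (2025) formalized this idea without a parametric reward model. In their framework, a duel yields weighted observations of other pairs, and a user or a language model annotates the weights. Their regret bound needs a Condorcet winner, correct weights, and bidirectional dependencies that form clusters. It grows without limit as the smallest weight tends to zero, and it has no matching lower bound. We take up sharp versions of their three research questions (RQs).

**RQ1**: *Given an arbitrary dependency structure, what is the smallest regret that a model-free algorithm can achieve?*

For scalar rewards, the large-horizon answer is given by the independence number of the feedback graph (Mannor and Shamir 2011; Alon et al. 2015). This does not carry over to duels, because regret is charged to arms while information concerns pairs. We show that the relevant objects are *stars*, which are sets of pairs that share one opponent.

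**RQ2**: *Can augmentation hurt, and what does protection against wrong annotations cost?*

Correct annotations never hurt an optimal algorithm. An algorithm that relies on them, however, makes fewer of the comparisons that would expose an error. We characterize this trade-off.

**RQ3**: *Does the same principle govern feedback that is not attached to individual pairs?*

A group-level answer mixes many preferences, so a change in one can be hidden by changes in others. We prove that stars still determine the regret.

Our main advances are the following.

- **Minimax rates.** We characterize regret and sample complexity within a factor $O(\log(KT))$, for $K$ arms and $T$ rounds, with no further dependence on the feedback structure (Theorems 3.4 and 3.5).
- **An efficient algorithm.** It turns designs for single stars into an optimal strategy against arbitrary preferences. Consequently, a Condorcet winner saves at most a logarithmic factor on any dependency graph.
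- **The price of doubt.** We characterize the achievable regrets for any nested sequence of assumptions about the annotations (Theorem 3.6). Improving on $\sqrt{KT}$ by some factor when annotations are right costs the same factor when they are arbitrarily wrong, until regret becomes linear.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $i$ beats arm $j$ with probability $p_{ij}=(1+\Delta_{ij})/2$, where $\Delta$ is skew-symmetric with entries in $[-1,1]$. We identify arm $i$ with the unit vector $e_i$ and write $\Delta(q,q')=q^\top\Delta q'$.

In round $t$, the environment uses the past to pick a state $\theta_t\in\Theta$, which determines a matrix $\Delta^t=\Delta^{\theta_t}$. The learner then draws a query $u_t$ from a finite set and sees its answers. A query $u$ shows two arms $a,a'$, and its *load* is $\bar u=(e_a+e_{a'})/2$. Every arm has a *self-query* that shows it twice. Following Dudík et al. (2015), the regret is
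$$\mathrm{Reg}=\mathbb E\max_{i}\sum_{t=1}^T\Delta^t(i,\bar u_t).$$
For a fixed state, a Condorcet winner is an arm $i^*$ with $\Delta_{i^*j}>0$ for all $j\neq i^*$. The *Condorcet regret* replaces the maximum by $i=i^*$. It is at most $\mathrm{Reg}$, and it is twice the expected regret of Wang, Sun, and Li (2025).

**The graph model.** Here $\Theta$ contains all preference matrices. There is one duel for each pair, and self-queries return nothing. For every pair $(i,j)$, oriented in a known way, duel $u$ returns an independent bit with law
$$\mathrm{Bernoulli}(w_{u,ij}\,p_{ij}).$$
The weights $w_{u,ij}\in[0,1]$ are known, and a duel has weight $1$ on its own pair. This is the observation model of Wang, Sun, and Li (2025), with no restriction on the dependencies.

**Feedback systems.** Our theorems hold in a more general setting.

- The state space is a product of *blocks*, $\Theta=\prod_g\Theta^g$. Each block is a compact convex subset of a Euclidean space, symmetric about $0$.
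- Each entry $\Delta^\theta_{ij}$ is a linear function of one block.
- A query $u$ returns one answer per block, independently across blocks. The answer from block $g$ lies in a finite alphabet and equals $y$ with probability $P^g_u(y)\,(1+c^g_{u,y}(\theta^g))$. The distribution $P^g_u$ is known and positive, and $c^g_{u,y}$ is known and linear.

Symmetry implies $|c^g_{u,y}|\le1$. A system is *pairwise* if each block carries at most one pair. Throughout we assume:

**(MF)** For every $s\in[0,1]^K$, some state has $\Delta_{ij}=s_i-s_j$ for all $i,j$.

This model-free condition asks $\Theta$ to be large. It does not restrict the true preferences.

A *design* $\pi$ is a distribution over queries. Its load is $\bar\pi=\sum_u\pi_u\bar u$, and its information seminorm is
$$\|\theta\|_\pi^2=\sum_u\pi_u\sum_g\sum_yP^g_u(y)\,c^g_{u,y}(\theta^g)^2 .$$
The graph model is a pairwise system. A direct calculation gives
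$$\|\theta\|_\pi^2=\sum_{i<j}O_\pi(i,j)\Delta_{ij}^2,\qquad O_\pi(i,j)=\sum_u\pi_u\tilde w_{u,ij},\qquad \tilde w=\frac{w}{2-w}.$$

## 3 Method

Algorithm 1 outlines our method, `STAR-DB`. It accepts $m$ nested state spaces, called *levels*, which express decreasing trust in the annotations. If the annotations are known to be correct, then $m=1$. Appendix B gives the formulas for Steps 3 and 4.

> **Algorithm 1: `STAR-DB`**
>
> **Input:** horizon $T$, levels $\Theta_1\subseteq\dots\subseteq\Theta_m$, regret targets $R_1\le\dots\le R_m\le T$.
>
> **Init:** a distribution $x$ on (level, arm) pairs with $x_{l,i}\propto1/R_l$.
>
> **In each round:**
> 1. Let $\lambda$ and $q$ be the level and arm marginals of $x$. Let $q_l$ be the arm distribution given level $l$.
> 2. With probability $1/2$, draw $l\sim\lambda$ and $(l',j)\sim x$ independently. Call `Probe`$(q_l,j)$, using `StarDesign` for level $l$.
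> 3. Otherwise, make a self-query that brings the expected load of the round close to $q$.
> 4. Update $x$ by `TrustUpdate`.

### 3.1 `StarDesign`: Measuring the Value of Augmented Feedback

A *star* $(A,j)$ consists of a set $A$ of arms and an opponent $j\in A$. We call $\pi$ an *$(\varepsilon,n)$-design* for this star if
$$\bar\pi(A^c)\le\varepsilon, \tag{1}$$
$$|\Delta^\theta_{ij}|\le\varepsilon\max\{1,\sqrt n\,\|\theta\|_\pi\}\quad\text{for all } i\in A,\ \theta\in\Theta. \tag{2}$$
Condition (1) says that the design rarely shows arms outside $A$. Condition (2) says that $n$ queries determine each comparison with $j$ to accuracy about $\varepsilon$.

Let $\rho_\Theta(n)$ be the least $\varepsilon$ for which every star has an $(\varepsilon,n)$-design. The minimum exists by compactness. Our complexity measure is
$$\Psi(T)=T\rho_\Theta(T).$$
By definition, $\rho_\Theta$ is nonincreasing, is at most $1$, and satisfies
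$$\rho_\Theta(n/h)\le\sqrt h\,\rho_\Theta(n)\quad\text{for }h\ge1. \tag{3}$$
Also $\Psi(T)\ge\sqrt T$. To see this, use (MF) to find a state with $\Delta_{12}=1$, set its other blocks to zero, and apply (2) with $\|\theta\|_\pi\le1$.

`StarDesign` returns a design for a given star, together with the following estimators.

**Lemma 3.1.** *If $\pi$ satisfies (2), then for each $i\in A$ there is a function $f_i$ of a query $u\sim\pi$ and its answers such that*
$$|\mathbb E_\theta f_i-\Delta^\theta_{ij}|\le\varepsilon,\qquad \mathbb E_\theta f_i^2\le2\varepsilon^2n\qquad(\theta\in\Theta).$$
*The second bound also holds on any larger level.*

The proof is in Appendix C.1.

**Covering numbers.** In the graph model with $\varepsilon<1$, condition (2) is equivalent to
$$O_\pi(i,j)\ge \frac{1}{n\varepsilon^2}\quad\text{for all }i\in A\setminus\{j\}. \tag{4}$$
Thus `StarDesign` is a linear program. Define
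$$\mathrm{cov}(A,j)=\min\Big\{\sum_uz_u:\ z\ge0\text{ is supported on duels inside }A,\ \ \sum_uz_u\tilde w_{u,ij}\ge1\ \ \forall i\in A\setminus\{j\}\Big\},$$
and put
$$\Lambda=\max_{(A,j)}\mathrm{cov}(A,j),\qquad \Gamma=\max_j\mathrm{cov}([K],j).$$
Then $1\le\Gamma\le\Lambda\le K-1$.

**Proposition 3.2.** *In the graph model,*
$$\max\Big\{\min\{T,\sqrt{\Gamma T}\},\ \tfrac12\min\{T^{2/3},\sqrt{\Lambda T}\}\Big\}\le\Psi(T)\le\min\{T,\sqrt{\Lambda T}\}.$$
*In particular, $\Psi(T)=\Theta(\sqrt{\Lambda T})$ for $T\ge\Lambda^3$.*

The proof is in Appendix C.5.

### 3.2 `Probe`: Decision-Making with Star Designs

Self-play rests on the identity $\Delta(q,q)=0$. To use it, the learner must show arms in nearly the proportions $q$. A star design may instead put most of its load on a few informative arms.

`Probe`$(\nu,j)$ resolves this conflict by rationing. It takes a positive distribution $\nu$ on arms and parameters $(\varepsilon,n)$ with $\rho_\Theta(n)\le\varepsilon\le1$. It first simulates a clock on $[0,1]$, without making any query.

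1. Start with $A=[K]$, and give each arm $i\ne j$ a stock $\nu_i$.
2. At each moment, the active design is an $(\varepsilon,n)$-design $\pi_{A,j}$ for the current set $A$.
3. From time $\varepsilon$ on, the stock of each $i\in A\setminus\{j\}$ falls at rate $\bar\pi_{A,j}(i)$. An arm leaves $A$ when its stock runs out.

Let $\tau_i$ be the time at which arm $i$ leaves, with $\tau_i=1$ if it never does. `Probe` draws a uniform time $\xi\in[0,1]$ and makes one query from the design active at that time. With that design's estimators, it returns
$$F_i=\mathbf 1\{\xi<\tau_i\}\,f_i/\tau_i .$$

**Lemma 3.3.** *The expected load of `Probe` is a sum $\ell^{\rm in}+\ell^{\rm out}$ of nonnegative vectors with $\ell^{\rm in}\le\nu+e_j$ and $\|\ell^{\rm out}\|_1\le2\varepsilon$. For $\theta\in\Theta$,*
$$|\mathbb E_\theta F_i-\Delta^\theta_{ij}|\le\varepsilon,\qquad \mathbb E_\theta F_i^2\le\frac{2\varepsilon^2n}{\tau_i},\qquad \sum_i\frac{\nu_i}{\tau_i}\le\min\{K,\ln(e/\varepsilon)\}.$$
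*The second-moment bound also holds on any larger level.*

The proof is in Appendix C.2.

**Regret Analysis.** Put $L=\min\{K,\ln(eT)\}$. All constants below are universal.

**Theorem 3.4 (Minimax regret).** *Consider any feedback system and any $T\ge1$.*

*(a) `STAR-DB` has regret $O(\ln K+L)\,\Psi(T)$ against every adaptive sequence of states. In the graph model it runs in polynomial time and does not need to know $\Psi(T)$.*

*(b) Every algorithm has worst-case regret at least $\Psi(T)/1500$ over fixed states. In a pairwise system, this holds even for the Condorcet regret over states with a Condorcet winner.*

The proofs are in Appendices C.3 and C.4. For fixed $K$ the two bounds differ by a constant factor, so they give the exact order in $T$.

**Sample Efficiency.** Suppose that the state is fixed and only the final recommendation matters. After $T$ queries the learner outputs a distribution $\hat q$, whose error is $\mathbb E\max_i\Delta(i,\hat q)$. Define $\rho^{\rm id}(T)$ in the same way as $\rho_\Theta(T)$, but without condition (1).

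**Theorem 3.5.** *The minimax error lies between $\rho^{\rm id}(T)/1500$ and $O(\ln K+L)\,\rho^{\rm id}(T)$. In the graph model, $\rho^{\rm id}(T)=\min\{1,\sqrt{\Gamma/T}\}$.*

The proof is in Appendix C.5. A small error $\varepsilon$ therefore takes $\tilde\Theta(\Gamma/\varepsilon^2)$ duels, and $\Gamma$ can be computed in advance by solving $K$ linear programs.

**Connections to other DB approaches.** The upper bounds use only the marginal law of each answer. They remain valid when one human answer is reused for several pairs, provided those marginals are right.

They also use (MF) only to ensure $R_1\ge\sqrt T$, so they apply to structured classes. Suppose that each column of $\Delta$ lies in a known $d$-dimensional subspace, as with $d$ groups of identical arms or with bilinear features. The optimal design of Kiefer and Wolfowitz (1960) on the duels of a star gives $\Delta_{ij}^2\le d\|\theta\|_\pi^2$. The regret is then $\tilde O(\sqrt{dT})$.

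> **Insights on RQ1.** The hardest star determines the value of a dependency graph. At large horizons, augmentation replaces $K$ by $\Lambda$ in the regret. In the sample complexity, it replaces $K$ by $\Gamma$.

### 3.3 `TrustUpdate`: Learning with Unreliable Annotations

Consider feedback systems $\Theta_1\subseteq\dots\subseteq\Theta_m$ with the same blocks, queries and linear maps. Level $l$ is *valid* if all states lie in $\Theta_l$. The learner does not know which levels are valid.

An invalid level may overestimate its own performance. `TrustUpdate` therefore scores each contest between two levels with the estimator of the more cautious level. It charges the opposite score to the other level.

**Theorem 3.6 (Achievable regret profiles).** *Assume that self-queries return nothing, and let $0<R_1\le\dots\le R_m\le T$.*

*(a) Suppose that*
$$R_l\ge T\rho_{\Theta_l}(TR_1/R_l)\quad\text{for every } l. \tag{5}$$
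*Then `STAR-DB` has regret $O(m\ln(KT))\,R_l$ whenever level $l$ is valid.*

*(b) Suppose that, for every $l$, an algorithm has regret at most $R_l$ on all fixed states of $\Theta_l$. Then (5) holds with its right side divided by $1500$. In a pairwise system, bounds on the Condorcet regret suffice for this conclusion.*

The proofs are in Appendices C.3 and C.4. The two parts match: the conclusion of (b) implies (5) for the targets $\min\{T,1500R_l\}$.

As an application, add bias to the graph model. For $b\in[0,2]$, let a related bit have law $\mathrm{Bernoulli}(w_{u,ij}(1+\Delta_{u,ij})/2)$, where $\Delta_{u,ij}\in[-1,1]$ is unknown and $|\Delta_{u,ij}-\Delta_{ij}|\le b$. The bit for the duel's own pair stays unbiased. This defines a pairwise system $\Theta(b)$. It includes the case in which an annotated weight $w$ is really anywhere in $[(1-b/2)w,w]$.

**Corollary 3.7.** *Let $\Psi$ refer to the unbiased graph, and choose $B$ with $\Psi(T)\le B\le\min\{T,\sqrt{KT}\}$. Put*
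$$R(b)=\min\{B+2bT,\ KT/B,\ T\}.$$
*One algorithm, which does not know $b$, has regret $O(\ln^2(KT))\,R(b)$ on $\Theta(b)$ for every $b$. Conversely, if an algorithm guarantees Condorcet regret $B$ on $\Theta(0)$ and $R\ge B$ on $\Theta(b)$, then $R=\Omega(R(b))$.*

The proof is in Appendix C.5.

> **Insights on RQ2.** Increasing a correct weight can only decrease $\Psi$, so weak dependencies need not cause any loss. Wrong annotations do have an unavoidable cost. The best guarantees under right and arbitrarily wrong annotations have product about $KT$, until the latter becomes linear.

**Richer Forms of Human Feedback.** Theorems 3.4–3.6 allow an answer to depend on many pairs. Examples include a comparison between random members of two groups and a rating against a random reference item. The characterization also limits what such questions can achieve.

**Corollary 3.8.** *Let $\Theta$ be the set of all preference matrices, with pairs grouped into blocks in any way. If each query has informative answers from at most $d$ blocks, then $\Psi(T)\ge\min\{T,\sqrt{(K-1)T/d}\}$.*

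The proof is in Appendix C.5.

> **Insights on RQ3.** Stars govern group-level feedback too. With unrestricted preferences, a single answer whose law is affine in those preferences cannot improve on the $\sqrt{KT}$ rate of direct duels, however large its alphabet.

## 4 Case Studies

We evaluate the characterization on four dependency graphs. A duel *reveals* a pair if the corresponding weight is $1$.

**Clusters.** Take disjoint clusters of sizes $K_1,\dots,K_C$. A duel between two clusters has weight $w$ on every other pair between them. A duel inside a cluster reveals only itself.

Covering $k$ arms of a cluster against an outside opponent costs exactly $k/(1+(k-1)\tilde w)$. Indeed, one duel supplies total coverage at most $1+(k-1)\tilde w$, and the uniform design attains this. The cost is nondecreasing in $k$, so
$$\Lambda=\Gamma=\Theta\Big(\max_cK_c+\sum_c\min\{K_c,1/w\}\Big).$$
The minimax regret is $\tilde\Theta(\min\{T,\sqrt{\Lambda T}\})$ at every horizon. The coefficient in the gap-dependent bound of Wang, Sun, and Li (2025) is quadratic in $\max\{C,K_1,\dots,K_C\}$ and diverges as $w\to0$. For fixed $w$, $\Lambda$ is linear in that quantity, and it never exceeds $K-1$.

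**Dense augmentation with no benefit.** Let every duel reveal itself and all pairs that avoid arm $1$. The star $([K],1)$ still needs direct duels, so $\Lambda=\Gamma=K-1$.

**A large independence number with small regret.** Let every duel reveal itself and all pairs disjoint from it. The pairs containing a fixed arm form an independent set of size $K-1$, so an independence-number bound gives at best $\sqrt{KT}$. But when $|A|\ge5$, two disjoint duels in $A\setminus\{j\}$ cover the star. Hence $\Lambda\le3$, and the regret is $\tilde\Theta(\sqrt T)$.

**One informative duel.** Let $K\ge3$. Duel $(1,2)$ reveals everything, and every other duel reveals only itself. Then $\Gamma=1$, while $A=[K]\setminus\{1\}$ shows that $\Lambda\ge K-2$. Put mass $T^{-1/3}$ on this duel and the rest on the opponent's self-query. This satisfies (1) and (4) with $\varepsilon=T^{-1/3}$. By Proposition 3.2, the regret is $\tilde\Theta(\min\{T^{2/3},\sqrt{KT}\})$.

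## 5 Conclusions

Up to a logarithmic factor, model-free elicitation with augmented feedback is as hard as a non-adaptive design problem for one opponent. This problem determines the minimax regret, the sample complexity and the cost of unreliable annotations. It also gives a way to assess a proposed dependency graph before any human feedback is collected.

## Appendix A: Related Work

**Dueling Bandits.** Dudík et al. (2015) obtain $\tilde O(\sqrt{KT})$ regret for arbitrary preferences by self-play, which our algorithm also uses. Saad, Thuot, and Verzelen (2026) study Condorcet winner identification from direct duels. Saha and Gopalan (2020) list graph feedback as a direction for future work. To our knowledge, no earlier work gives matching regret bounds for general preferences on every dependency graph.

**Side Observations.** Wu, György, and Szepesvári (2015) and Kocák, Neu, and Valko (2016) study noisy side observations of scalar rewards. The closest result to Theorem 3.4 is that of Kocák and Carpentier (2023). They characterize regret at all horizons, up to logarithms, for scalar losses on unweighted graphs with self-loops. Our separate budgets inside and outside a candidate set follow their idea.

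Partial monitoring provides general algorithms and classifies rates in $T$ (Lattimore and Szepesvári 2020; Kirschner, Lattimore, and Krause 2023). The decision-estimation coefficient gives abstract upper and lower bounds through an optimization over reference environments (Foster et al. 2022). Our contribution is the explicit reduction to stars, with the rationing procedure and the lower-bound recursion that make it tight. Lemma 3.1 is an instance of the classical duality for estimating linear functionals (Donoho 1994; Juditsky and Nemirovski 2009).

**Unreliable Information.** Product trade-offs appear when a bandit algorithm favors one arm (Lattimore 2015), and related frontiers appear for unknown smoothness (Hadiji 2019). Cheung and Lyu (2024) prove limits on the use of offline data with unknown bias. Our update borrows weighted entropy from Bubeck et al. (2017) and Chen, Luo, and Wei (2021). It borrows variance bonuses from Auer et al. (2002), and the use of negative regret terms to combine learners from Agarwal et al. (2017).

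## Appendix B: Details of the Proposed Algorithm

Level $l$ calls `Probe` with $\varepsilon_l=R_l/T$ and $n_l=TR_1/R_l$. Note that $\varepsilon_l^2n_l=\varepsilon_lR_1$. Put $\kappa=700mL$. In each round, put $\bar\varepsilon=\sum_l\lambda_l\varepsilon_l$, so that $\bar\varepsilon\ge\varepsilon_1$.

**Self-queries.** Average the load decomposition of Lemma 3.3 over $l\sim\lambda$ and $j\sim q$. This gives $\ell^{\rm in}\le2q$ and $\delta:=\|\ell^{\rm out}\|_1\le2\bar\varepsilon$. Step 3 draws its arm from the distribution
$$\zeta=(2q-\ell^{\rm in})/(1+\delta).$$
The expected load of the round is then $q+(\ell^{\rm out}-\delta\zeta)/2$. Hence
$$\|\mathbb E\bar u_t-q\|_1\le2\bar\varepsilon. \tag{6}$$

**`TrustUpdate`.** After Step 3, set $H=0$. After Step 2, put $S=\langle q_l,F\rangle$ and
$$H_{k,i}=\frac2{\lambda_k}\Big(\mathbf 1\{k=l\}F_i-\mathbf 1\{k=\min(l,l')\}S\Big).$$
In both cases $\langle x,H\rangle=0$.

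Let $\tau_{k,j,i}$ be the exit time of arm $i$ in the level-$k$ probe against $j$. Define
$$V_{k,i}=2\varepsilon_kR_1\sum_j\frac{q_j}{\tau_{k,j,i}},\qquad v_{k,i}=\frac4{\lambda_k}\Big(V_{k,i}+2LR_1(\varepsilon_k+\bar\varepsilon)\Big),\qquad \beta_{k,i}=\min\Big\{\frac{v_{k,i}}{R_k},R_k\Big\},$$
where $q_j$ is the mass of arm $j$ under $q$. Let $\tilde H_{k,i}$ be $H_{k,i}$ clipped to $[-R_k,R_k]$, and put
$$G_{k,i}=\tilde H_{k,i}+2\beta_{k,i}-\kappa\varepsilon_k.$$
The next iterate is the distribution $x'$ that maximizes $\langle x',G\rangle-D(x',x)$, where
$$D(x',x)=\sum_{k,i}4R_k\Big(x'_{k,i}\ln\frac{x'_{k,i}}{x_{k,i}}-x'_{k,i}+x_{k,i}\Big).$$
This is a multiplicative update with one normalizing scalar. All coordinates stay positive.

## Appendix C: Theoretical Analysis

### C.1 Estimators: Proof of Lemma 3.1

For $i=j$, take $f_i=0$. Otherwise restrict attention to the block that carries $\Delta_{ij}$. Setting all other blocks to zero keeps a state in $\Theta$, so (2) applies to this block alone.

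Consider functions $f(u,y)$ with $\sum_yP_u(y)f(u,y)=0$ for every $u$, under the inner product with weights $\pi_uP_u(y)$. The function $c(\theta):(u,y)\mapsto c_{u,y}(\theta)$ is of this kind. Moreover, $\|c(\theta)\|=\|\theta\|_\pi$ and $\mathbb E_\theta f=\langle f,c(\theta)\rangle$. The minimax theorem and (2) give
$$\min_{\|f\|\le\varepsilon\sqrt n}\max_\theta\big[\Delta^\theta_{ij}-\langle f,c(\theta)\rangle\big]=\max_\theta\big[\Delta^\theta_{ij}-\varepsilon\sqrt n\|\theta\|_\pi\big]\le\varepsilon.$$
Take a minimizer $f$. Replacing $\theta$ by $-\theta$ gives the two-sided bias bound. On every level we have $1+c\le2$, so $\mathbb E_\theta f^2\le2\|f\|^2\le2\varepsilon^2n$. ∎

In the graph model with $\varepsilon<1$, one can take $f=c(\theta)/O_\pi(i,j)$, evaluated at $\Delta^\theta_{ij}=1$. For $\varepsilon=1$, one can take $f=0$.

### C.2 Rationing: Proof of Lemma 3.3

Assign to $\ell^{\rm out}$ all load before time $\varepsilon$ and all later load outside the current set $A$. By (1), its mass is at most $2\varepsilon$. The remaining load is at most $\nu_i$ on each $i\ne j$, and at most $1$ on $j$.

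The event $\xi<\tau_i$ has probability $\tau_i$, and on it arm $i$ belongs to the active set. Both moment bounds therefore follow from Lemma 3.1.

Stock is consumed at total rate at most $1$. Hence $\nu\{i:\tau_i\le t\}\le t$ for $t\in[0,1]$. In particular $\tau_i\ge\nu_i$, so $\sum_i\nu_i/\tau_i\le K$. The same inequality shows that $\tau_i$, with $i\sim\nu$, stochastically dominates a uniform variable. Since also $\tau_i\ge\varepsilon$,
$$\sum_i\frac{\nu_i}{\tau_i}\le\int_0^1\frac{dt}{\max\{t,\varepsilon\}}=\ln(e/\varepsilon).\qquad∎$$

### C.3 Upper Bounds: Proofs of Theorems 3.4(a) and 3.6(a)

Assume (5). Then all required designs exist, and $R_1\ge\sqrt T$. We show that whenever level $k$ is valid,
$$\mathrm{Reg}\le\Big(\kappa+3+4\ln K+4\ln\frac{KmR_k}{R_1}\Big)R_k+4mR_1. \tag{7}$$
We may assume $\kappa\le T$, since otherwise (7) is trivial. The proof allows informative self-queries. Expectations within a round are conditional on the past and on $\theta_t$.

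**Step 1: second moments.** This step holds for every level $h$, valid or not. Lemma 3.3 and Jensen's inequality give
$$\sum_i\frac{x_{h,i}}{\lambda_h}V_{h,i}\le2L\varepsilon_hR_1,\qquad \mathbb E[S^2\mid l,l',j]\le2L\varepsilon_lR_1.$$
The event $\min(l,l')=h$ requires either $l=h$, or $l>h$ and $l'=h$. A probe occurs with probability $1/2$. Therefore
$$\mathbb EH_{h,i}^2\le\frac4{\lambda_h^2}\Big(\lambda_hV_{h,i}+2L\lambda_h\varepsilon_hR_1+2L\lambda_h\sum_{l>h}\lambda_l\varepsilon_lR_1\Big)\le v_{h,i}.$$
Using $\varepsilon_hR_1/R_h=\varepsilon_1\le\bar\varepsilon$ and $R_1\le R_h$, we obtain
$$\sum_{h,i}\frac{x_{h,i}v_{h,i}}{R_h}\le\sum_h\frac{16L\varepsilon_hR_1+8LR_1\bar\varepsilon}{R_h}\le24mL\bar\varepsilon. \tag{8}$$

**Step 2: bias at a valid level.** Let $M_l$ be the matrix with entries $\mathbb E[F_i\mid l,j]$. By the definition of $H$,
$$\mathbb EH_{k,i}=M_k(i,q)-\sum_{l\ge k}\lambda_lM_k(q_k,q_l)-\sum_{l>k}\lambda_lM_l(q_l,q_k).$$
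All levels $l\ge k$ are valid, so each such $M_l$ is entrywise within $\varepsilon_l$ of $\Delta^t$. If we replace these matrices by $\Delta^t$, the two sums cancel by skew-symmetry. Hence
$$|\mathbb EH_{k,i}-\Delta^t(i,q)|\le2\varepsilon_k+\bar\varepsilon. \tag{9}$$

**Step 3: the gains dominate the regret.** Fix $i$, and drop the subscripts $(k,i)$ from $H,v,\beta$. Put $\eta=1/(4R_k)$ and $Z=\Delta^t(i,\bar u_t)-\tilde H$. Then $|Z|\le2R_k$.

Clipping satisfies $|H-\tilde H|\le H^2/R_k$. Together with (6) and (9), this gives
$$\mathbb EZ\le2\varepsilon_k+3\bar\varepsilon+v/R_k,\qquad \mathbb EZ^2\le2+2v.$$
We have $e^z\le1+z+z^2$ for $z\le1$, and $1/R_k\le\varepsilon_k$. It follows that
$$\eta^{-1}\ln\mathbb Ee^{\eta Z}\le3\varepsilon_k+3\bar\varepsilon+2v/R_k.$$
If $v\le R_k^2$, the last term equals $2\beta$. Otherwise $\beta=R_k$, and $Z\le2\beta$ surely. In both cases,
$$\mathbb E\exp\big(\eta(Z-2\beta-3\varepsilon_k-3\bar\varepsilon)\big)\le1.$$
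Iterate this over rounds, sum over $i$, and apply Jensen's inequality. The result is
$$\mathrm{Reg}\le\mathbb E\max_i\sum_tG^t_{k,i}+3\,\mathbb E\sum_t\bar\varepsilon_t+(\kappa+3+4\ln K)R_k. \tag{10}$$

**Step 4: mirror ascent.** Let $e$ be the point mass on $(k,i)$. Optimality of $x^{t+1}$ gives
$$\langle e-x^t,G^t\rangle\le D(e,x^t)-D(e,x^{t+1})+\max_{x'\ge0}\big[\langle x'-x^t,G^t\rangle-D(x',x^t)\big].$$
The maximum equals $\sum_{h,a}4R_hx^t_{h,a}\,\phi(G^t_{h,a}/(4R_h))$, where $\phi(z)=\exp(z)-1-z$. Since $G_{h,a}\le3R_h$, we may use $\phi(z)\le z^2$. Summing over rounds,
$$\sum_tG^t_{k,i}\le D(e,x^1)+\sum_t\sum_{h,a}x^t_{h,a}\Big(G^t_{h,a}+\frac{(G^t_{h,a})^2}{4R_h}\Big). \tag{11}$$
Initially $x^1_{k,i}\ge R_1/(KmR_k)$ and $\lambda_h\le R_1/R_h$. Thus
$$D(e,x^1)\le4R_k\ln(KmR_k/R_1)+4mR_1.$$

The identity $\langle x,H\rangle=0$, the clipping bound and (8) give
$$\mathbb E\langle x,G\rangle\le(72mL-\kappa)\bar\varepsilon.$$
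Since $\beta^2\le v$, we have $\mathbb EG_{h,a}^2\le15v_{h,a}+3\kappa^2\varepsilon_h^2$. By (8) and $\kappa\le T$,
$$\mathbb E\sum_{h,a}\frac{x_{h,a}G_{h,a}^2}{4R_h}\le\Big(90mL+\frac34\kappa\Big)\bar\varepsilon.$$
Each round therefore contributes at most $(162mL-\kappa/4)\bar\varepsilon\le-3\bar\varepsilon$ to the expected right side of (11). This cancels the middle term of (10) and proves (7).

Theorem 3.6(a) follows from (7). Taking $m=1$ and $R_1=\Psi(T)$ gives the bound of Theorem 3.4(a).

**Computation.** Each probe visits at most $K$ sets. In the graph model with $m=1$, a round therefore needs at most $K^2$ linear programs and one scalar normalization.

If $\Psi(T)$ is unknown, start with $R_1=\sqrt T$. Whenever a program is infeasible, replace $R_1$ by $\min\{2R_1,T\}$ and restart with the same parameter $T$. Infeasibility is found before the query is made, so the proof of (7) applies to each run up to its stopping time. No restart occurs once $R_1\ge\Psi(T)$. The targets of all runs thus sum to $O(\Psi(T))$. ∎

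### C.4 Lower Bounds: Proofs of Theorems 3.4(b) and 3.6(b)

Both results follow from the next lemma. For Theorem 3.4(b), take $\Theta_1=\Theta$ and $B=R$. For Theorem 3.6(b), take $\Theta=\Theta_l$, $B=R_1$ and $R=R_l$.

**Lemma C.1.** *Let $\Theta_1\subseteq\Theta$ and $0<B\le R$. Suppose that an algorithm has regret at most $B$ on fixed states of $\Theta_1$, and at most $R$ on fixed states of $\Theta$. If $B<R$, assume also that self-queries return nothing. Then*
$$\rho_\Theta(TB/R)\le1500R/T.$$
*In a pairwise system, bounds on the Condorcet regret suffice.*

*Proof.* Put $r=R/T$ and $\gamma=32r$. If $\gamma>1/4$, the claim follows from $\rho_\Theta\le1$. Otherwise fix a star $(A,j)$. We extract a design for it from the algorithm.

**Step 1: reference states.** For $k\in A$, take the scores $s=\frac14\mathbf 1_A+\gamma e_k$. By (MF), some $\theta_k\in\frac12\Theta_1$ has $\Delta_{aa'}=s_a-s_{a'}$. Arm $k$ is its Condorcet winner.

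Let $\hat q=T^{-1}\sum_t\bar u_t$. Let $\pi_k$ be the expected empirical distribution of queries under $\theta_k$, so that $\bar\pi_k=\mathbb E_k\hat q$. The regret against $k$ is at most $B$, which gives
$$1-\bar\pi_k(k)\le\frac{B}{32R},\qquad \bar\pi_k(A^c)\le\frac{4B}T. \tag{12}$$

**Step 2: perturbation.** Fix $\theta\in\Theta$ and $i\in A$. Put
$$y_a=|\Delta^\theta_{ia}|,\qquad z_k=\max\{1,\sqrt T\|\theta\|_{\pi_k}\}.$$
We claim that for every $k\in A$,
$$y_k\le544\,r\,z_k+8\sum_{a\in A\setminus\{k\}}\bar\pi_k(a)\,y_a. \tag{13}$$

Let $\sigma=1/(8z_k)$ and $\theta'=\theta_k\pm\sigma\theta$. Choose the sign so that entry $(i,k)$ increases by $\sigma y_k$. Then $\theta'\in\frac58\Theta$, so $1+c(\theta')\ge3/8$ for every answer.

Apply the chain rule, and bound each answer's KL divergence by its $\chi^2$ divergence. The transcript laws satisfy
$$\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P')\le\tfrac83\sigma^2T\|\theta\|_{\pi_k}^2\le\tfrac1{24}.$$
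By Pinsker's inequality, their total variation distance is at most $1/6$.

Put $Y=\sum_{a\in A\setminus\{k\}}\hat q(a)y_a$. Let $\mathcal E$ be the event that $\hat q(k)\ge1/2$ and $Y\le4\mathbb E_kY$. Markov's inequality and (12) give $\mathbb P_k(\mathcal E)\ge1-\frac1{16}-\frac14$. Hence $\mathbb P'(\mathcal E)\ge1/2$.

Under $\theta'$, row $i$ of the preference matrix has the following entries:

- at $k$, the entry is at least $\sigma y_k-\gamma$;
- at $a\in A\setminus\{k\}$, it is at least $-\sigma y_a$;
- outside $A$, it is at least $1/4-1/8>0$.

On $\mathcal E$ we therefore have
$$\Delta^{\theta'}(i,\hat q)\ge\sigma y_k/2-\gamma-4\sigma\mathbb E_kY.$$
The realized regret is never negative, because $\max_a\Delta^{\theta'}(a,\hat q)\ge\Delta^{\theta'}(\hat q,\hat q)=0$. Its expectation is at most $R$, so the right side above is at most $2r$. Rearranging proves (13).

**Step 3: solving the recursion.** Define a matrix on $A$ by $Q_{ka}=8\bar\pi_k(a)\mathbf 1\{a\ne k\}$. It is nonnegative, and by (12) its row sums are at most $1/4$. It depends on neither $\theta$ nor $i$.

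Row $j$ of $\sum_{h\ge0}Q^h$ has sum between $1$ and $4/3$. Normalize it to a distribution $\alpha$, and let $\pi=\sum_k\alpha_k\pi_k$. Iterating (13) and applying Jensen's inequality gives
$$|\Delta^\theta_{ij}|\le\tfrac43\cdot544\,r\sum_k\alpha_kz_k\le\tfrac43\cdot544\,r\big(1+\sqrt T\|\theta\|_\pi\big)\le1500\,r\max\{1,\sqrt T\|\theta\|_\pi\}. \tag{14}$$
This holds for all $i\in A$ and $\theta\in\Theta$. Also $\bar\pi(A^c)\le4B/T$. If $B=R$, then $\pi$ is the required design.

**Step 4: shortening the design.** Suppose $B<R$. A query that shows two different arms has load at least $1/2$ away from $k$. By (12), such queries have total mass at most $B/R$ under every $\pi_k$, and hence under $\pi$.

Multiply their masses by $R/B$, and put all remaining mass on a self-query of $j$. Since self-queries return nothing, the new design $\pi'$ satisfies
$$(TB/R)\|\theta\|^2_{\pi'}=T\|\theta\|_\pi^2,\qquad \bar\pi'(A^c)\le4r.$$
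By (14), it is a $(1500r,TB/R)$-design for the star.

**Step 5: Condorcet regret.** Suppose that the system is pairwise. Step 1 used only the Condorcet regret. We verify the conclusion of (14) for $\pi=\pi_j$ and $i\neq j$.

It suffices to consider $\theta$ supported on the block of $(i,j)$, because other blocks only increase $\|\theta\|_\pi$. Take $k=j$ in Step 2, so that $Y=0$. If $\sigma y_j\le\gamma$, then (13) already holds.

Otherwise row $i$ of $\Delta^{\theta'}$ is nonnegative, so the realized regret against $i$ is never negative. Add to $\theta'$ a small positive multiple of a state with scores $e_i$. This stays in $\Theta$ and makes $i$ a Condorcet winner. The expected regret against $i$ is continuous in the state, so it is at most $R$ at $\theta'$ as well. Step 2 now gives $y_j\le544rz_j$, and Step 4 is unchanged. ∎

### C.5 Remaining Proofs

**Proof of Proposition 3.2.** Normalize an optimal cover inside $A$. The resulting design has no load outside $A$ and has coverage at least $1/\Lambda$. This proves the upper bound.

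For the lower bounds, let $\varepsilon=\rho_\Theta(T)$, and assume $\varepsilon<1$. Condition (4) with $A=[K]$ gives $T\varepsilon^2\ge\Gamma$. Now take a star that attains $\Lambda$. By (1), duels not inside $A$ have mass at most $2\varepsilon$. The duels inside $A$ give some pair of the star coverage at most $1/\Lambda$. Thus
$$\frac1{T\varepsilon^2}\le\frac1\Lambda+2\varepsilon.$$
It follows that $\varepsilon^2\ge\Lambda/(2T)$ or $\varepsilon^3\ge1/(4T)$. ∎

**Proof of Theorem 3.5.** Form a new system whose query $(u,a)$ returns the answers of $u$ but has load $e_a$. Choosing $a=j$ makes (1) automatic, so the new system has $\Psi(T)=T\rho^{\rm id}(T)$. Run `STAR-DB` on it and output the empirical load. The error equals $\mathrm{Reg}/T$, so Theorem 3.4(a) gives the upper bound.

For the lower bound, let $r$ be the worst-case error of an algorithm. Repeat Steps 1–3 of Lemma C.1 with $A=[K]$, $B=R=rT$, and $\hat q$ equal to the output. Replace $\bar\pi_k$ by $\mathbb E_k\hat q$ throughout, while $\pi_k$ remains the query distribution. These steps use only that $\hat q$ is determined by the transcript and the learner's randomness. They give (14), and hence $\rho^{\rm id}(T)\le1500r$. The formula for the graph model follows from (4). ∎

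**Proof of Corollary 3.7.** Write $\rho_b=\rho_{\Theta(b)}$. We first show that
$$\min\Big\{b,1,\sqrt{\tfrac{K-1}n}\Big\}\le\rho_b(n)\le\min\Big\{b+\rho_0(n),\sqrt{\tfrac{K-1}n},1\Big\}. \tag{15}$$
Every $\theta\in\Theta(b)$ satisfies $\|\theta\|_\pi^2\ge O_\pi(i,j)(|\Delta_{ij}|-b)_+^2$. By (4), this gives the first upper bound. The uniform design on the duels of a star gives the second, and the third is trivial.

For the lower bound, suppose that $\varepsilon=\rho_b(n)<\min\{b,1\}$. Take the state with $\Delta_{ij}=\min\{b,1\}$ and all other coordinates zero, including every $\Delta_{u,ij}$. Only the direct duel $(i,j)$ is informative about it. Condition (2) forces mass at least $1/(n\varepsilon^2)$ on that duel. Summing over $i\ne j$ proves (15).

Next we check (5) for $R_1=B$ and $R=R(b)$. By (3) and $B\ge\Psi(T)$,
$$T\rho_0(TB/R)\le\sqrt{RB}\le(R+B)/2.$$
Hence the three upper bounds in (15) give (5) when $R$ equals $B+2bT$, $KT/B$ or $T$, respectively.

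Use the level $b=0$ together with the levels $b=2,1,\frac12,\dots$, down to the first value at most $B/T$. There are $O(\ln(eT))$ levels. Rounding $b$ up to the next level multiplies $R(b)$ by at most $3$. Theorem 3.6(a) gives the upper bound.

For the converse, Lemma C.1 and (15) give $R=\Omega(\min\{bT,T,KT/B\})$. Together with $R\ge B$, this is $R=\Omega(R(b))$. ∎

**Proof of Corollary 3.8.** Let $E_{ij}$ be the state with $\Delta_{ij}=1=-\Delta_{ji}$ and all other entries zero. Each block is a cube on which $|c^g_{u,y}|\le1$. Hence $\sum_{i<j}|c^g_{u,y}(E_{ij})|\le1$, and so $\sum_{i<j}\|E_{ij}\|_\pi^2\le d$ for every design. For any opponent $j$, some $i\neq j$ therefore has $\|E_{ij}\|_\pi^2\le d/(K-1)$. Apply (2) to this state with $A=[K]$. ∎

## Appendix D: Limitations

The regret bounds differ by a factor $O(\ln K+\min\{K,\ln(eT)\})$, and the bounds for $m$ levels differ by $O(m\ln(KT))$. They are worst-case over preferences and do not give gap-dependent logarithmic regret.

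The feedback model allows one affine answer per block. It does not cover many overlapping group-level answers to the same query. The lower bounds use independence across blocks and condition (MF), so we do not claim optimality for smaller structured classes. The characterization of regret profiles requires nested assumptions and uninformative self-queries. We have not evaluated the algorithm experimentally or optimized its constants.
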